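# EXACT CONVERGENCE RATE OF MAXIMUM LIKELIHOOD ESTIMATES IN EXPONENTIAL MIXTURES

Claude

*Autonomous unpublished manuscript*

We ask how much is gained, in estimating a mixture of exponential densities, by knowing that the mixing density has $p$ bounded derivatives. If the mixing density is of order $z^a$ at the origin and lies strictly inside the constraints, the squared Hellinger loss of the maximum likelihood estimate (MLE) is asymptotic to $(\log n)^2/(8\pi^2\kappa n)$, where $\kappa=p+1+|a-p|$. For the unrestricted MLE the same formula holds with $\kappa=a+1$. For a mixing density positive at the origin, smoothness is therefore worth exactly a factor $2p+1$ in sample size. The minimax risk over the smooth class is given by $\kappa=p+1$. We also show that the number of support points of the unrestricted MLE is asymptotic to $(\log n)^2/\{4\pi^2(a+1)\}$. This number is a sharp threshold for the size of a finite mixture sieve.

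*Key words and phrases.* Completely monotone density, exact constant, maximum likelihood, method of sieves, minimax risk, mixture model.

## 1. Introduction.

In their second example, Shen and Wong (1994) considered independent observations $Y_1,\dots,Y_n$ with density $\int_0^U 2yz\exp(-y^2z)\,dF(z)$. Equivalently, $T_i=Y_i^2$ has density

$$f_F(t)=\int ze^{-zt}\,dF(z),\qquad t>0. \tag{1.1}$$

When $F$ has a density with $p$ bounded derivatives, they obtained the Hellinger rate $n^{-p/(2p+1)}$ for the MLE and expressed the belief that it is optimal. For arbitrary $F$, under a boundedness condition on the likelihood ratios, their theory gave $n^{-1/3}$. These bounds suggest that smoothness of the mixing density is worth a power of $n$.

Later work points the other way. The kernel in (1.1) is analytic, and for such kernels entropy methods give rates within logarithmic factors of $n^{-1/2}$ without any smoothness of $F$; see van de Geer (1996), Ghosal and van der Vaart (2001) and, for the entropy of Laplace transforms, Gao, Li and Wellner (2010). These bounds do not distinguish between the two parameter spaces. We therefore ask: *what is the smoothness constraint actually worth?*

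It turns out to change neither the power of $n$ nor the power of $\log n$, so the question can be answered only by finding exact constants. We show that the MLE over either space has the loss and the likelihood ratio of a regular parametric MLE with

$$D_n=\frac{(\log n)^2}{2\pi^2\kappa} \tag{1.2}$$

parameters, where $\kappa$ depends only on $p$ and on the order of the mixing density at zero. The unrestricted MLE has asymptotically $D_n/2$ support points, so it also uses about $D_n$ parameters.

The closest earlier results concern orders of magnitude. Ignatiadis and Sen (2025) and Zhang (2026) proved squared Hellinger bounds of order $(\log n)^2/n$ for scaled chi-square and exponential family mixtures. For (1.1), their assumptions keep $z$ away from zero, which is the region that determines (1.2). For normal location mixtures, sharp orders without exact constants are given by Chen and Wu (2026) and Wang and Li (2026); the latter extend a univariate result of Hundrieser and Manole.

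The unrestricted MLE for (1.1) was studied by Jewell (1982), who showed that it has at most $n$ support points. Polyanskiy and Wu (2020) proved the bound $O(\log n)$ for normal mixtures with a sub-Gaussian mixing distribution; see also Han, Shen and Wu (2026). They pointed out that their method does not cover exponential mixtures, and that they knew no model in which the support grows faster than $\log n$. Theorem 3 gives such a model, with the exact constant. We know of no earlier determination of the constant in the loss, the minimax risk or the support size for the models treated here.

Several of our tools are borrowed. Counting recoverable frequencies on a logarithmic scale is familiar in Laplace inversion [Bertero, Boccacci and Pike (1982)]. Lemma 2 uses the likelihood ratio method of Wong and Shen (1995). Lemma 4 is a local form of the sampling formula of Schmeisser and Stenger (2007). Quadratic expansions with a growing number of parameters appear in Portnoy (1988). Lemma 9 is a Hellinger counterpart of the root-exponential behavior known for exponential sums [Braess and Hackbusch (2005)]. The use of Blaschke products to count support points is due to Polyanskiy and Wu (2020). To make that count exact, we locate at every scale a frequency of the data which the MLE has not fitted.

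Section 2 states the results, Section 3 gives examples and Section 4 contains the proofs.

## 2. Main results.

Let $T_1,\dots,T_n$ be independent with density $f_0=f_{F_0}$. Write

$$h^2(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad \Lambda(f)=\sum_{i=1}^n\log\frac{f(T_i)}{f_0(T_i)}.$$

Let $\Theta_0$ be the set of all distributions on $(0,\infty)$ concentrated on $\{z\le U\}$, where $0<U\le\infty$. For an integer $p\ge1$ we normalize $U=1$ and put

$$\Theta_p=\{\theta:\ \theta\text{ is a density on }[0,1],\ \theta^{(p-1)}\text{ is Lipschitz},\ \|\theta^{(j)}\|_\infty\le B_j,\ 0\le j\le p\}.$$

We identify a mixing distribution with its mixture density. The estimate $\hat f_n\in\Theta_p$ is any measurable solution of

$$\Lambda(\hat f_n)\ge\sup_{f\in\Theta_p}\Lambda(f)-n\eta_n, \tag{2.1}$$

where $\eta_n\ge0$ is nonrandom and $n\eta_n=o((\log n)^2)$. If $\eta_n=0$, we call it an exact MLE.

### 2.1. *A fixed mixing distribution.*

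CONDITION C1. $F_0\in\Theta_p$ has finite moments of all orders. For some $a>-1$ and $z_0>0$, it has a density $\theta_0$ on $(0,z_0]$, and $\theta_0(z)/z^a$ is bounded away from zero and infinity there.

CONDITION C2. If $p\ge1$, then $\|\theta_0^{(j)}\|_\infty<B_j$ for $0\le j\le p$.

The moment assumption is automatic when $U<\infty$. Define $D_n$ by (1.2), with

$$\kappa=\begin{cases}a+1,&\text{if }p=0,\\ p+1+|a-p|,&\text{if }p\ge1.\end{cases}$$

THEOREM 1. *Suppose Conditions* C1 *and* C2 *hold and $\hat f_n$ satisfies* (2.1). *Then*

$$\frac{4nh^2(\hat f_n,f_0)}{D_n}\to1\qquad\text{and}\qquad\frac{2\Lambda(\hat f_n)}{D_n}\to1$$

*in probability. The first convergence also holds in mean.*

REMARK 1. The constant has the following heuristic explanation. On the scale $x=\log t$, the model is a convolution which damps frequency $\omega$ by about $e^{-\pi|\omega|/2}$. The true density is of order $e^{-(a+1)x}$ for $x>0$. Positivity limits a perturbation of the mixing distribution to the same order. Smoothness limits it to $e^{-(p+1)x}$, apart from $p$ Taylor coefficients. A perturbation at position $x$ and frequency $\omega$ can thus be detected when $\kappa x+\pi|\omega|<\log n$. The area of this triangle, divided by $2\pi$, is $D_n$.

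REMARK 2. Shen and Wong require $\theta^{(p)}$ to be continuous. We drop this requirement so that $\Theta_p$ is compact. The perturbations in Lemma 8 have continuous $p$th derivatives, so Theorem 1 holds for their space as well.

### 2.2. *Minimax risk.*

THEOREM 2. (i) *Under Conditions* C1 *and* C2, *any density estimates $\tilde f_n$ satisfy*

$$\sup\{\mathbb E_f h^2(\tilde f_n,f):\ f\in\Theta_p,\ nh^2(f,f_0)\le(\log n)^4\}\ge(1-o(1))\frac{D_n}{4n}.$$

(ii) *Let $p\ge1$, and suppose $\Theta_p$ contains a density satisfying Conditions* C1 *and* C2 *with $a=p$. Then*

$$\inf_{\tilde f_n}\sup_{f\in\Theta_p}\mathbb E_fh^2(\tilde f_n,f)=(1+o(1))\frac{(\log n)^2}{8\pi^2(p+1)\,n}.$$

*The maximum risk of an exact MLE is at most $4/3+o(1)$ times this quantity.*

REMARK 3. The assumption in (ii) holds if $B_j>(p+1)!/(p-j)!$ for all $j$, as $\theta(z)=(p+1)z^p$ shows. The minimax constant is attained by refitting the MLE where observations are sparse. We have not determined whether the factor $4/3$ can be replaced by 1 without this correction.

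### 2.3. *Support size and finite mixture sieves.*

THEOREM 3. *Let $p=0$ and suppose Condition* C1 *holds. The number $K_n$ of support points of an exact MLE satisfies*

$$\frac{K_n}{(\log n)^2}\to\frac1{4\pi^2(a+1)}\qquad\text{in probability.}$$

Theorems 1 and 3 together show that the loss can be estimated without knowing $a$.

COROLLARY 1. *Under the conditions of Theorem* 3, *$2nh^2(\hat f_n,f_0)/K_n\to1$ and $\Lambda(\hat f_n)/K_n\to1$ in probability.*

COROLLARY 2. *Under the same conditions, consider the sieve of members of $\Theta_0$ with at most $r_n$ support points, where $2r_n/D_n\to c$. If $c>1$, then with probability tending to one the sieve MLE is an unrestricted MLE. If $c<1$, then $h^2(f,f_0)\ge n^{-\sqrt c-o(1)}$ uniformly over the sieve.*

REMARK 4. These are first-order limits. The remainders in our proofs decrease slowly, and we make no claim about numerical accuracy at moderate $n$.

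## 3. Examples.

EXAMPLE 1 (A positive mixing density). Suppose $\theta_0(0)>0$ and Condition C2 holds. The squared losses of the MLEs over $\Theta_p$ and $\Theta_0$ are asymptotic to

$$\frac{(\log n)^2}{8\pi^2(2p+1)n}\qquad\text{and}\qquad\frac{(\log n)^2}{8\pi^2n}.$$

The unrestricted estimate needs asymptotically $2p+1$ times as many observations for the same accuracy.

EXAMPLE 2 (A zero at the origin). Let $\theta_0(z)=(a+1)z^a$, with $a$ a nonnegative integer and the $B_j$ large. The gain from the constraint is $(2p+1-a)/(a+1)$ if $a<p$, and 1 if $a\ge p$. The loss of the constrained estimate increases with $a$ up to $a=p$ and decreases afterward. At the least favorable order $a=p$, the constraint brings no first-order gain.

EXAMPLE 3 (Pareto observations). Let $U=\infty$ and let $F_0$ be the gamma distribution with shape $b$ and unit scale. Then $f_0(t)=b(1+t)^{-b-1}$ and $a=b-1$. The MLE of a completely monotone density has squared loss asymptotic to $(\log n)^2/(8\pi^2bn)$ and support size asymptotic to $(\log n)^2/(4\pi^2b)$. With a quarter of that many components, the squared loss is at least $n^{-1/2-o(1)}$.

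## 4. Technical proofs.

Put $L=\log n$ and $b=a+1$. The variable $X_i=\log T_i$ has a density of the form

$$q(x)=e^xf_F(e^x)=\int k(x-u)\,dG(u),\qquad k(x)=\exp(x-e^x),$$

where $G$ is the image of $F$ under $u=-\log z$. We call any such $q$ a mixture density, and write $\bar q=q+1/n$. The transformation leaves $h$ and $\Lambda$ unchanged. On either scale, $P_0$ and $P_n$ denote the true and empirical distributions, and $\|\cdot\|$ is the norm of $L_2(P_0)$.

Lemmas 1–6 hold in two settings.

(I) $F_0$ is fixed and satisfies Condition C1, and $D=D_n$.

(II) $p\ge1$, $F_0$ ranges over $\Theta_p$, $D=L^2/\{2\pi^2(p+1)\}$, and all bounds are uniform in $F_0$.

Throughout, $n$ is large and $\delta>0$ is small and fixed. The positive constants $c$ and $C$ do not depend on $n$. They may depend on $\delta$, but the constants in $O(\delta)$ and $O(\delta L^2)$ do not.

In both settings $F_0$ has bounded moments of each order, $q_0(x)\asymp e^x$ for $x\le0$, and $q_0(x)\le Ce^{-cx}$ for $x\ge0$. In setting (I), $q_0(x)\asymp e^{-bx}$ for $x\ge0$. Fix an integer $J\asymp L$ such that $R=[-J,J)$ satisfies $P_0(R^c)\le n^{-3}$.

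For every mixture density, $q\le1$, $e^{-x}q(x)$ is nonincreasing, and $q$ extends analytically with

$$|q(x+iv)|\le \frac{q(x+\log\cos v)}{\cos v},\qquad |v|<\pi/2. \tag{4.1}$$

Since $|k'|\le3Lk+1/n$, we also have

$$|(\log\bar q)'|\le3L. \tag{4.2}$$

Let $\mathcal N=\{q\in\Theta_p: nh^2(q,q_0)\le L^4\}$ and $\Delta=q-q_0$. From $|\Delta|\le2\sqrt{q_0}\,|\sqrt q-\sqrt{q_0}|+(\sqrt q-\sqrt{q_0})^2$ we get, for $q\in\mathcal N$ and bounded $\psi$,

$$\int|\psi\Delta|\le2L^2n^{-1/2}\|\psi\|+L^4n^{-1}\sup|\psi|. \tag{4.3}$$

LEMMA 1. *For $q\in\mathcal N$, we have $\bar q\le e\bar q_0+CL^5/n$ and $\bar q_0\le e\bar q+CL^5/n$. Wherever $nq_0\ge cL^{20}$, we have $|q/q_0-1|\le CL^{-5}$.*

PROOF. Let $\eta=\min\{1,|\log(\bar q/\bar q_0)(x)|\}$. By (4.2), within distance $\eta/(12L)$ of $x$ the absolute log ratio is at least $\eta/2$, and both functions change by bounded factors. Since $|\sqrt{\bar q}-\sqrt{\bar q_0}|\le|\sqrt q-\sqrt{q_0}|$, integration over this interval gives

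$$\eta^3\max\{\bar q(x),\bar q_0(x)\}\le CL^5/n.$$

All three assertions follow. □

We next separate the region where observations are sparse. Use the grid $\mathbb Z/\lceil L\rceil$. A *comb* is a set $\bigcup_{-J\le j<J}[x_j,j+1)$, where each $x_j$ is a grid point in $[j,j+1]$. There are at most $\exp(CL\log L)$ combs.

Let $S(q,\lambda)$ be the comb in which $x_j$ is the first grid point of $[j,j+1)$ with $nq\le\lambda$, or $x_j=j+1$ if there is none. For $\lambda\ge L$, monotonicity and (4.2) give $nq\le e\lambda$ on $S(q,\lambda)$ and $nq\ge c\lambda$ on the rest of $R$. Put

$$S=S(q_0,L^{20}),\qquad W=R\setminus S,\qquad s_q=(q/q_0-1)1_W.$$

For a set $A$, let $h_A^2$ be the Hellinger integral over $A$, and let

$$\Lambda_A(q)=\sum_{X_i\in A}\log\frac{q(X_i)}{q_0(X_i)}-n\int_A(q-q_0).$$

LEMMA 2. *With probability at least $1-Cn^{-2}$, the following hold.*

(i) *All $X_i$ lie in $R$, and $\Lambda(q)+nh^2(q,q_0)\le CL^3$ for every mixture density $q$.*

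(ii) *$\Lambda_A(q)+nh_A^2(q,q_0)\le L^{3/2}$ for every comb $A$ and mixture density $q$ such that $n\max(q,q_0)\le L^{21}$ on $A$.*

(iii) *$n|(P_n-P_0)s_q^2|\le1$ for every $q\in\mathcal N$.*

PROOF. For a fixed bounded nonnegative function $q$ and $A\subset R$, put

$$\Xi_A(q)=\Lambda_A(q)+nh_A^2(q,q_0)=\sum_{X_i\in A}\log\frac{q(X_i)}{q_0(X_i)}-2nm,\qquad m=\int_A(\sqrt{qq_0}-q_0).$$

Then $\mathbb E\exp(\Xi_A(q)/2)=(1+m)^ne^{-nm}\le1$. Thus, except with probability $n^{-2}$, the maximum of $\Xi_A(q)$ over $N$ fixed pairs $(A,q)$ is at most $2\log N+4L$. Moreover, if $q\le q'\le q+\varepsilon$ on $A$, then

$$\Xi_A(q)\le\Xi_A(q')+2n\sqrt\varepsilon\int_A\sqrt{q_0}. \tag{4.4}$$

We obtain such upper approximations $q'$ from uniform nets. Functions analytic and bounded by $M$ on a disc have, on the concentric disc of half the radius, an $\varepsilon$-net of log cardinality at most $C\log^2(2M/\varepsilon)$. This follows by truncating the Taylor series and rounding its coefficients.

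For (i), take $A=R$ and $\varepsilon=n^{-3}$. By (4.1), there is a net of log cardinality $CL^3$. The last term of (4.4) is $o(1)$. When all observations lie in $R$, we have $\Lambda+nh^2\le\Xi_R+2nP_0(R^c)$, which proves (i).

For (ii), take $\varepsilon=L^{-24}/n$, so that the last term of (4.4) is again $o(1)$. On a nonempty piece $[x_j,j+1)$ of $A$, put $t_j=e^{x_j}$. Then $|t_jf(t)|\le L^{21}/n$ for $\operatorname{Re}t\ge t_j$. By (4.2), $q$ varies by $o(\varepsilon)$ for $t\in t_j[1,1+L^{-47}]$. The remaining values of $t$ are covered by $O(\log L)$ discs whose doubles lie in the half-plane. The total log cardinality, including the choice of comb, is $O(L\log^3L)$. This proves (ii).

For (iii), Lemma 1 gives $|s_q|\le CL^{-5}$ and $nP_0s_q^2\le5L^4$. Bernstein's inequality gives

$$\mathbb P\{n|(P_n-P_0)s_q^2|>1/2\}\le2\exp(-cL^6).$$

Apply this to an $n^{-3}$-net on $R$ with centers in $\mathcal N$ and log cardinality $CL^3$. □

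Let $y=\pi/2-1/L$ and $\Omega=\{w:|\operatorname{Im}w|\le y\}$. Note that $\cos y\ge1/(2L)$, so $|\Delta|\le4L$ on $\Omega$.

LEMMA 3. *Let $q\in\mathcal N$, $w\in\Omega$ and $x=\operatorname{Re}w$.*

(a) *$|\Delta(w)|\le CL^6\max\{\bar q_0(x'):x-\log(2L)\le x'\le x\}$.*

(b) *If $x\le-2\delta L$, then $|\Delta(w)|\le CL^5(\bar q_0(x)/n)^{1/2}$.*

(c) *If $p\ge1$, there are real $c_1,\dots,c_p$, not depending on $w$, such that*

$$\Big|\Delta(w)-\sum_{j=1}^pc_je^{-jw}\Big|\le CL^{p+2}e^{-(p+1)x}.$$

PROOF. Part (a) follows from (4.1) and Lemma 1.

For (c), extend $\theta-\theta_0$ by zero beyond 1. On all of $(0,\infty)$, it differs by at most $Cz^p$ from its Taylor polynomial of degree $p-1$ at the origin. Integrate against $zte^{-zt}$ with $t=e^w$. The polynomial gives the exponentials, and the remainder is at most $C|t|/(\operatorname{Re}t)^{p+2}$.

For (b), let $m=\lceil1/\delta\rceil$, $z_1\ge n^\delta$ and

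$$\psi(t)=e^{-z_1t}\sum_{j<m}\binom{m-1}{j}\frac{(-z_1t)^j}{j!}.$$

Then $\int\psi(t)ze^{-zt}dt=\{z/(z+z_1)\}^m$. Also $|\psi|\le C$, $P_0\psi^2\le C/z_1$ and $P_0\psi\le Cz_1^{-m}\le C/n$.

Put $E(u)=\{(e^u+1/n)/n\}^{1/2}$, and let $\nu$ be the restriction of $G+G_0$ to $(-\infty,-\delta L]$. Applying (4.3) with $z_1=e^{-u}$ gives $\nu(-\infty,u]\le CL^4E(u)$ for $u\le-\delta L$, and hence for all $u$. Let $\Delta_1$ be the part of $\Delta$ contributed by $u\le-\delta L$. Since $|k(w)|\le2L\min(1,e^x)$,

$$|\Delta_1(w)|\le2L\int_0^\infty e^{-r}\nu(-\infty,x+r]\,dr\le CL^5E(x).$$

The rest of $\Delta$ comes from $z<n^\delta$. For $|t|\le en^{-2\delta}$, it is within $C/n$ of a polynomial in $t=e^w$ of degree at most $m$. By (4.3) and the bound on $\Delta_1$, the integral of the absolute value of this polynomial over $w\in[x,x+1]$ is at most $CL^5E(x)$. Rescale $t$ by $e^x$ and use the equivalence of norms on polynomials of degree at most $m$. The polynomial is then bounded by $CL^5E(x)$ on $|t|=e^x$. Finally, $E(x)\asymp(\bar q_0(x)/n)^{1/2}$ for $x\le0$. □

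Put $\ell=L^{2/3}$ and $\rho=L^{3/5}$. For $\omega\ge1$ and the node $x_j=j\pi/\omega$, define

$$g_{\omega,j}(x)=\frac{\sin\omega(x-x_j)}{\omega(x-x_j)}\,e^{-(x-x_j)^2}.$$

This function equals 1 at its own node and 0 at the other nodes.

LEMMA 4. *Let $I\subset R$ be an interval and $1\le\omega\le CL$. Suppose $\phi$ is analytic on $\Omega$, that $|\phi(w)|\le e^{C(L+|\operatorname{Re}w|)}$ there, and that $|\phi(w)|\le M$ when $\operatorname{dist}(\operatorname{Re}w,I)\le\rho$. Then*

$$\sup_I\Big|\phi-\sum_{\operatorname{dist}(x_j,I)\le\rho}\phi(x_j)g_{\omega,j}\Big|\le CMe^{-\omega y}+n^{-3}.$$

PROOF. Apply the residue theorem on long rectangles whose vertical sides pass midway between nodes. In the limit,

$$\phi(x)-\sum_j\phi(x_j)g_{\omega,j}(x)=\frac1{2\pi i}\int_{\partial\Omega}\frac{\phi(w)e^{-(w-x)^2}\sin\omega x}{(w-x)\sin\omega w}\,dw.$$

On $\partial\Omega$ we have $|\sin\omega w|\ge e^{\omega y}/4$ and $|w-x|\ge1$. The parts of the sum and the integral at distance more than $\rho$ from $I$ are $O(e^{CL-\rho^2/2})=o(n^{-3})$. □

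LEMMA 5. *There are nonrandom linear spaces $V\subset V'$ of bounded functions with*

$$\dim V\le(1+o(1))D,\qquad\dim V'\le CL^2,$$

*such that each $s_q$, $q\in\mathcal N$, is within $C(L/n)^{1/2}$ of $V$ in $L_2(P_0)$ and within $1/n$ of $V'$ uniformly.*

PROOF. Divide $R$ into blocks $I$ of length between $\ell/2$ and $\ell$, and let $m_I=\inf_I\bar q_0$. Consider the part of $\Omega$ with real part within $\rho$ of $I$. Let $M_I$ be the smallest of the bounds available there from Lemma 3 and from $|\Delta|\le4L$. In case (c), this is a bound on $\Delta$ less the $p$ exponentials. Apply Lemma 4 with

$$\omega=1+(2y)^{-1}\log_+(nM_I^2/m_I).$$

We approximate $\Delta$ on $I$, with error at most $C(m_I/n)^{1/2}$, from a space of dimension at most

$$(|I|+2\rho)\omega/\pi+p+1=|I|\{\pi^{-2}\log_+(nM_I^2/m_I)+o(L)\}. \tag{4.5}$$

Multiply this space by $1_{I\cap W}/q_0$, and let $V$ be the sum over the blocks. Since $q_0\ge\bar q_0/2$ on $W$, each block contributes at most $C|I|/n$ to the squared $L_2(P_0)$ error. To obtain $V'$, repeat the construction with $M=4L$ and $\omega=3L$, and add $V$.

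It remains to sum (4.5), which is always $O(\ell L)$. Call $I$ regular if $\log\bar q_0$ oscillates by at most $L^{5/6}$ on the $2\rho$-neighborhood of $I$. The function $\log\bar q_0$ takes values in $[-L,1]$, and $\log\bar q_0(x)-x$ is nonincreasing. Its variation over these neighborhoods therefore totals $O(L)$. Thus there are $O(L^{1/6})$ irregular blocks, and they contribute $O(L^{11/6})$.

Regular blocks to the left of $-3\delta L$ contribute $o(L^2)$, by Lemma 3(b). Blocks meeting $[-3\delta L,0]$ contribute $O(\delta L^2)$. For any other regular block and $x\in I$, Lemma 3(a) gives

$$\log(nM_I^2/m_I)\le L+\log\bar q_0(x)+o(L).$$

If $p\ge1$, Lemma 3(c) also gives

$$\log(nM_I^2/m_I)\le L-2(p+1)x-\log\bar q_0(x)+o(L).$$

In setting (I), $\bar q_0(x)\asymp e^{-bx}+1/n$, so the best available bound is at most $(L-\kappa x)_++o(L)$. In setting (II), the smaller bound is at most the average of the two, which is $L-(p+1)x+o(L)$. Since

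$$\pi^{-2}\int_0^\infty(L-\kappa x)_+dx=\frac{L^2}{2\pi^2\kappa},$$

we obtain $\dim V\le D+O(\delta L^2)+o(L^2)$ in both settings. The approximation bounds do not depend on $\delta$, so we may let $\delta$ decrease to zero slowly. □

Let $\chi=\sup\{\sqrt n(P_n-P_0)v:v\in V,\ \|v\|\le1\}$, and define $\chi'$ in the same way from $V'$. Expansion in orthonormal bases gives

$$\mathbb E\chi^2\le(1+o(1))D,\qquad\mathbb E\chi'^2\le CL^2. \tag{4.6}$$

For $q\in\mathcal N$, put $\sigma=\sqrt n\|s_q\|$ and $\tau=nh^2_{W^c}(q,q_0)$. By Lemma 1,

$$4nh_W^2(q,q_0)=\sigma^2+o(1),\qquad4nh^2(q,q_0)=\sigma^2+4\tau+o(1). \tag{4.7}$$

LEMMA 6. *There is a random variable $Z_n\ge0$ with $\mathbb EZ_n=O(L^{3/2})$ such that, on the event of Lemma* 2, *every $q\in\mathcal N$ satisfies*

$$\Lambda(q)\le\chi\sigma-\sigma^2/2-\tau+Z_n, \tag{4.8}$$

$$nP_n(1-q_0/q)\le\chi\sigma-\sigma^2-\tau+Z_n. \tag{4.9}$$

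PROOF. Write $s_q=v+(v'-v)+(s_q-v')$, using the approximations of Lemma 5. This gives

$$n(P_n-P_0)s_q\le\chi\sigma+C\sqrt L(\chi+\chi')+2.$$

Now $\Lambda=\Lambda_W+\Lambda_S-n\int_{R^c}\Delta$. By Taylor expansion and Lemma 2(iii),

$$\Lambda_W=n(P_n-P_0)s_q-\sigma^2/2+O(1).$$

Lemmas 1 and 2(ii) give $\Lambda_S\le-nh_S^2+L^{3/2}$. Also $-\int_{R^c}\Delta\le-h^2_{R^c}+2P_0(R^c)$. This proves (4.8). For (4.9), use $1-1/(1+s)=s-s^2+O(|s|^3)$ on $W$ and $1-q_0/q\le\log(q/q_0)$ on $S$. □

We turn to lower bounds. Fourier transforms are defined by $\mathcal F\phi(\zeta)=\int e^{-i\zeta x}\phi(x)\,dx$.

LEMMA 7. *Let $\alpha\in\{1,2\}$, and let $\xi$ be real with $|\xi|\le CL$. There is a smooth $\phi$ with $(k*\phi)(x)=e^{i\xi x-\alpha x^2}$ such that, for any fixed $j\ge0$ and $Q>0$,*

$$|\phi^{(j)}(u)|\le L^Ce^{\pi|\xi|/2-Q|u|}.$$

*The same holds with $k(-\,\cdot)$ in place of $k$.*

PROOF. We have $\mathcal Fk(\zeta)=\Gamma(1-i\zeta)$. Define $\phi$ by

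$$\mathcal F\phi(\zeta)=\frac{\sqrt{\pi/\alpha}\,e^{-(\zeta-\xi)^2/(4\alpha)}}{\Gamma(1-i\zeta)}.$$

This function is entire. For $|\operatorname{Im}\zeta|\le Q$, Stirling's formula bounds $|1/\Gamma(1-i\zeta)|$ by $C(1+|\zeta|)^Ce^{\pi|\operatorname{Re}\zeta|/2}$. Move the inversion integral to $\operatorname{Im}\zeta=\pm Q$. The last assertion follows by reflection. □

In Lemmas 8 and 9, fill $[\delta L/\kappa,(1-2\delta)L/\kappa]$ with consecutive blocks $I$ of length $\ell$, discarding a remainder. If $x_I$ is the left endpoint of $I$, put

$$\omega_I=\{(1-\delta)L-\kappa x_I\}/\pi.$$

Then

$$\sum_I\ell\,\omega_I/\pi=(1-O(\delta))D_n. \tag{4.10}$$

A node in $I$ is *interior* if it is at distance at least $\rho$ from the endpoints.

LEMMA 8. *Under Conditions* C1 *and* C2, *there is a linear space $\mathcal T$ of dimension $d=(1-O(\delta))D_n$ whose members satisfy $P_0s=0$ and $\sup|s|\le n^{(1-\delta)/2}\|s\|$. If $s\in\mathcal T$ and $\|s\|\le L^2/\sqrt n$, then $q_0(1+s)\in\Theta_p$.*

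PROOF. List as $g_i$, with nodes $x_i$, the functions $g_{\omega_I,j}$ belonging to the interior nodes of all the blocks. Their number is asymptotic to (4.10).

The function $\sin(\omega x)/(\omega x)$ is the average of $e^{i\xi x}$ over $|\xi|\le\omega$. Hence Lemma 7 gives $g_i=k*\phi_i$ with $\phi_i$ real. For a real vector $\mathbf c$, write $|\mathbf c|_\infty=\max|c_i|$ and

$$v=\sum c_iq_0(x_i)^{1/2}g_i,\qquad\phi=\sum c_iq_0(x_i)^{1/2}\phi_i.$$

Let $\gamma=(b+\kappa)/2$. This equals $b$ if $p=0$, and $\max(b,p+1)$ otherwise. By the choice of $\omega_I$,

$$|\phi^{(j)}(u)|\le|\mathbf c|_\infty n^{1/2-\delta/3}\max_ie^{-\gamma x_i-Q|u-x_i|},\qquad j\le p. \tag{4.11}$$

Let $\tilde\phi$ be $\phi$ times a fixed smooth cutoff which vanishes for $u\le-\log z_0$ and equals 1 for $u\ge1-\log z_0$. Since $x_i\ge\delta L/\kappa$, we can take $Q>\gamma+1$ so large that $|\phi-\tilde\phi|\le|\mathbf c|_\infty n^{-1}e^{-Q|u|}$. Since $k\le Cq_0$ and $q_0(x-u)\le Ce^{(b+1)|u|}q_0(x)$, it follows that

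$$s:=\frac{k*\tilde\phi}{q_0}=\frac v{q_0}+O(|\mathbf c|_\infty/n)\qquad\text{uniformly.}$$

There are $O(L)$ nodes per unit length. The Gaussian factors therefore give $|v|\le CL|\mathbf c|_\infty\sqrt{q_0}$ and $|v'|\le CL^2|\mathbf c|_\infty\sqrt{q_0}$. At a node with $|c_i|=|\mathbf c|_\infty$, the other functions from its block vanish, and those from other blocks are negligible. Thus $|v|\ge c|\mathbf c|_\infty\sqrt{q_0}$ on an interval of length $cL^{-2}$, and

$$\|s\|\ge c|\mathbf c|_\infty/L.$$

In particular, $\mathbf c\mapsto s$ is injective. Since $b\le\kappa$, we have $q_0(x_i)\ge cn^{-1+2\delta}$, and so

$$\sup|s|\le CL|\mathbf c|_\infty n^{1/2-\delta}\le n^{(1-\delta)/2}\|s\|.$$

Let $\mathcal T$ consist of those $s$ for which $P_0s=\int\tilde\phi=0$. This costs at most one dimension.

If $\|s\|\le L^2/\sqrt n$, then $|\mathbf c|_\infty\le CL^3/\sqrt n$, and (4.11) gives $|\tilde\phi^{(j)}(u)|\le o(1)e^{-\gamma u}$. The corresponding perturbation of $\theta_0$ is $z^{-1}\tilde\phi(-\log z)$. It vanishes beyond $z_0$ and has integral zero. For $j\le p$, its $j$th derivative is at most $o(1)z^{\gamma-1-j}$ in absolute value. Condition C1 now gives nonnegativity, and Condition C2 gives the derivative bounds. □

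PROOF OF THEOREM 1. Let $\mathbf v=(v_1,\dots,v_d)$ be an orthonormal basis of $\mathcal T$, and put $\xi=\sqrt nP_n\mathbf v$. Lemma 8 gives $|\mathbf v|^2\le n^{1-\delta}$, so $P_0|\mathbf v|^4\le dn^{1-\delta}$. Hence

$$\mathbb E|\xi|^2=d,\qquad\operatorname{Var}|\xi|^2\le2d+dn^{-\delta}.$$

Also, the expected squared Frobenius distance of $P_n\mathbf v\mathbf v^{\mathsf T}$ from the identity is at most $dn^{-\delta}$.

Take $s=\xi\cdot\mathbf v/\sqrt n$. Then $\sup|s|=o_{\mathbb P}(1)$, and $q_0(1+s)\in\Theta_p$ with probability tending to one. Moreover,

$$\Lambda(q_0(1+s))=|\xi|^2-(\tfrac12+o_{\mathbb P}(1))nP_ns^2=(\tfrac12+o_{\mathbb P}(1))d.$$

Since $\delta$ is arbitrary, the estimate $\hat q$ satisfies $2\Lambda(\hat q)\ge(1-o_{\mathbb P}(1))D_n$.

On the event of Lemma 2, we have $\hat q\in\mathcal N$, because $\Lambda(\hat q)\ge-n\eta_n$. At $\hat q$, (4.8) reads

$$(\sigma-\chi)^2+2\tau+2\Lambda(\hat q)\le\chi^2+2Z_n. \tag{4.12}$$

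Thus $\chi^2\ge(1-o_{\mathbb P}(1))D_n$. Together with (4.6), this implies $\mathbb E|\chi^2/D_n-1|\to0$.

Returning to (4.12), we find that $2\Lambda(\hat q)/D_n\to1$, $\sigma^2/D_n\to1$ and $\tau/D_n\to0$ in probability. Now apply (4.7).

Finally, (4.12) bounds $\sigma^2+4\tau$ by $C(\chi^2+Z_n+n\eta_n)$, which is uniformly integrable after division by $D_n$. The exceptional event has probability $O(n^{-2})$, and $h^2\le2$. This gives convergence in mean. □

PROOF OF THEOREM 2. (i) Consider $q_{\mathbf c}=q_0(1+\mathbf c\cdot\mathbf v)$ with $|c_j|\le(L/n)^{1/2}$. By Lemma 8, these densities lie in $\mathcal N$, and $\mathbf c\cdot\mathbf v=o(1)$ uniformly. Put

$$\psi_j(\mathbf c)=\int v_j\sqrt{q_0q_{\mathbf c}},\qquad\tilde\psi_j=\int v_j\sqrt{q_0\tilde q},$$

where $\tilde q$ is any estimate. Bessel's inequality gives $h^2(\tilde q,q_{\mathbf c})\ge\sum_j(\tilde\psi_j-\psi_j(\mathbf c))^2$. Uniformly in $\mathbf c$ and $j$, we have $\partial\psi_j/\partial c_j=1/2+o(1)$, and the sample information for $c_j$ is $n(1+o(1))$.

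Give the $c_j$ independent cosine-squared priors on their intervals. Each prior has information $\pi^2n/L$. The van Trees inequality [Gill and Levit (1995)] bounds the Bayes risk for a functional below by its squared mean derivative, divided by the sum of the mean sample information and the prior information. Apply it conditionally on the other coordinates. Each summand has Bayes risk at least $(1-o(1))/(4n)$. Sum over $j$ and let $\delta\to0$.

(ii) The lower bound is (i) with $a=p$. For the upper bounds, work in setting (II) on the event of Lemma 2. Its complement contributes $O(n^{-2})$ to the risk.

By convexity of $\Theta_p$, an exact MLE satisfies $P_n(q_0/\hat q)\le1$. Thus (4.9) gives $\sigma^2+\tau\le\chi\sigma+Z_n$. Consequently,

$$\sigma^2\le\chi^2+2Z_n,\qquad\sigma^2+4\tau\le4\chi\sigma-3\sigma^2+4Z_n\le\tfrac43\chi^2+4Z_n.$$

With (4.6) and (4.7), the second inequality proves the assertion about the MLE.

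To remove the factor $4/3$, let $\hat S=S(\hat q,3L^{20})$. By Lemma 1, $S\subset\hat S$, and $nq_0\le L^{21}$ on $\hat S$. Among mixture densities with $nq\le L^{21}$ on $\hat S$, let $\check q$ maximize

$$\sum_{X_i\in\hat S}\log q(X_i)-n\int_{\hat S}q$$

to within 1. Since $q_0$ is a competitor, Lemma 2(ii) gives $nh^2_{\hat S}(\check q,q_0)\le L^{3/2}+1$.

The function $\tilde q=\hat q1_{R\setminus\hat S}+\check q1_{\hat S}$ depends only on the data and $\Theta_p$. It satisfies

$$4nh^2(\tilde q,q_0)\le\sigma^2+O(L^{3/2})\le\chi^2+2Z_n+O(L^{3/2}).$$

The sine of the angle between $\sqrt{\tilde q}$ and $\sqrt{q_0}$ is at most $h(\tilde q,q_0)=o(1)$. Normalizing $\tilde q$ therefore increases its distance from $q_0$ by a factor of at most $1+o(1)$. Take expectations and use (4.6). □

For the rest of the paper, $p=0$ and Condition C1 holds, so that $\kappa=b$.

LEMMA 9. *Uniformly over $q\in\mathcal N$, the mixing distribution has at least $(1-o(1))D_n/2$ support points.*

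PROOF. We adapt the classical argument from Gaussian quadrature. In a block $I$, the functions $g_{\omega_I/2,j}$ have $(1+o(1))\ell\omega_I/(2\pi)$ interior nodes. Suppose $G$ has fewer support points in $I$ than there are such nodes. Then some combination $v$ of these functions, with largest absolute coefficient 1, vanishes at all those support points.

The Gaussian factors give $\int v^2dG\le n^{-3}$. On the other hand, $|v|=1$ at one node and $|v'|\le CL^2$. Hence Condition C1 gives

$$\int v^2dG_0\ge n^{-o(1)}e^{-bx_I}.$$

A product of two of the functions, translated by the midpoint of their nodes, is an integral of $e^{i\xi x-2x^2}$ against a complex measure on $|\xi|\le\omega_I$ of total variation at most 1. By Lemma 7,

$$v^2(u)=\int\psi(x)k(x-u)\,dx,\qquad|\psi(x)|\le L^Ce^{\pi\omega_I/2-Q\operatorname{dist}(x,I)}.$$

Take $Q>b+1$. By (4.3),

$$\Big|\int v^2d(G-G_0)\Big|=\Big|\int\psi\Delta\Big|\le n^{o(1)}e^{\pi\omega_I/2}(e^{-bx_I}/n)^{1/2}=n^{-\delta/2+o(1)}e^{-bx_I}.$$

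Since $e^{-bx_I}\ge1/n$, this is a contradiction. Sum over the blocks using (4.10), and let $\delta\to0$. □

PROOF OF THEOREM 3. Lemmas 2 and 9 give the lower bound. We prove the upper bound. All random bounds below hold with probability tending to one.

Let $\hat P$ be the fitted distribution, with density $\hat f$ on the $t$ scale. Define

$$\mu(dt)=\frac{(P_n-\hat P)(dt)}{\hat f(t)},\qquad \mathcal M(z)=\int e^{-zt}\mu(dt)=P_n\frac{e^{-zT}}{\hat f(T)}-\frac1z.$$

The first-order conditions for the MLE [Jewell (1982), Lindsay (1983)] say that $\mathcal M(z)\le0$ for $0<z\le U$, with equality at the support points $z_j$. We discard a possible support point at $U$. The remaining ones are zeros of order at least two.

Let $T_*$ and $T^*$ be the smallest and largest observations. Then $1/T_*=O_{\mathbb P}(n)$, and $T^*/n^{1/b}$ is bounded away from zero and infinity in probability. The function $z\mathcal M(z)$ increases below $1/T^*$ and decreases above $1/T_*$. Thus $1/T^*\le z_j\le1/T_*$.

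We shall use the following inequality. Suppose $H$ is analytic and bounded by 1 on $\operatorname{Re}\zeta>1$, with double zeros at real points $\zeta_j>1$. Dividing by the Blaschke factors $\{(\zeta-\zeta_j)/(\zeta+\zeta_j-2)\}^2$ gives, for $\lambda>1$ and real $v$,

$$\log|H(\lambda+iv)|\le-\sum_j\frac{4(\lambda-1)(\zeta_j-1)}{(\lambda+\zeta_j-2)^2+v^2}. \tag{4.13}$$

*Step 1: reduction to a local count.* Let $z_*=1/(4eT^*)$ and $H(\zeta)=z_*\mathcal M(z_*\zeta)/2$. Since $\mathcal M(z_*)\le0$, we have $|H|\le1$ for $\operatorname{Re}\zeta\ge1$. Since $\mathcal M(1/T^*)\le0$, we have $P_n(1/\hat f)\le eT^*$, and hence $|H(2)|\ge1/8$. By (4.13), $\sum_j(z_jT^*)^{-1}\le C$.

Thus only $O_{\mathbb P}(L^{3/2})$ support points lie below $L^{3/2}n^{-1/b}$. It remains to count the points $u_j=-\log z_j$ in

$$[-L-\tfrac16\log L,\ L/b-\tfrac32\log L]. \tag{4.14}$$

Let $\mathcal U=\delta\mathbb Z\cap[-L-\frac13\log L,\ L/b-\frac43\log L]$. For $u\in\mathcal U$, put

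$$\omega_u=\delta L+\pi^{-1}(L-bu_+)1\{u>-4\delta L\},\qquad t_u=\omega_ue^u,\qquad N_u=nq_0(\log t_u).$$

Here $\omega_u\asymp L$, $t_u\ge1/n$ and $N_u\le Cne^{-bu_+}$. At both ends of $\mathcal U$, $N_u$ is at least a positive power of $L$. The exponential tails of $q_0$ then give $\sum_uN_u^{-1/2}\to0$.

We shall prove that, simultaneously for $u\in\mathcal U$,

$$\sum_{j:\,|u_j-u|\le(\log L)/7}2\operatorname{sech}(u_j-u)\le(1+3\delta)\omega_u. \tag{4.15}$$

This suffices. Multiply (4.15) by $\delta$ and sum over $u$. Since $\int\operatorname{sech}=\pi$, each $u_j$ in (4.14) receives weight at least $2\pi-O(\delta)-o(1)$. Also, $\delta\sum_u\omega_u=L^2/(2\pi b)+O(\delta L^2)$. Hence $K_n\le L^2/(4\pi^2b)+O(\delta L^2)$.

*Step 2: an upper bound for $\mathcal M$.* We claim that

$$|\mathcal M(z)|\le L^C|z|t_u^2N_u^{-1/2},\qquad\operatorname{Re}z\ge1/t_u,\quad u\in\mathcal U. \tag{4.16}$$

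First, $\hat f\ge L^{-C}f_0$ on $(0,T^*]$. Where $nq_0\ge L^{20}$, this follows from Lemma 1. For $t\le1$, it follows from $\hat f(t)\ge\hat f(1)\ge c$. The remaining $t$ satisfy $t\ge L^{-C}T^*$ and $f_0(t)\le L^{20}/(nt)$. For these $t$, the inequality $\mathcal M(1/T^*)\le0$ gives $\hat f(t)\ge\hat f(T^*)\ge1/(enT^*)$.

Let $A_0=(0,1/n]$ and $A_j=(e^{j-1}/n,e^j/n]$ for $j\ge1$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality conditionally on the number of observations in $A_j$. This gives

$$\mathbb E\sup_{A\subset A_j}|(P_n-P_0)(A)|^2\le CP_0(A_j)/n,$$

where the supremum is over intervals. Only $O(L)$ of the $A_j$ meet $(0,Ln^{1/b}]$, and each of these has $P_0(A_j)\ge L^{-C}/n$. By Markov's inequality and (4.3), all their subintervals satisfy

$$|(P_n-\hat P)(A)|\le L^C\{P_0(A_j)/n\}^{1/2}.$$

Put $e_n(t)=\{t/(nf_0(t))\}^{1/2}$. Integrate by parts against the increasing function $1/\hat f$ on each $A_j$, and sum over $j$. For $t\le T^*$, this gives

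$$|\mu(0,t]|\le L^C\{e_n(t)+1/n\}.$$

The bound persists for $t>T^*$, because there $|\mu(T^*,t]|\le t\le L^Ce_n(t)$. Finally,

$$e_n(t)+1/n\le Ce_n(t_u)(1+t/t_u)^{1+b/2},\qquad e_n(t_u)=t_uN_u^{-1/2}.$$

Substituting into $\mathcal M(z)=z\int e^{-zt}\mu(0,t]\,dt$ proves (4.16).

*Step 3: a frequency that is not fitted.* Fix a nonzero smooth real function $\beta$ supported in $[1,1+\delta]$, and let

$$\psi_u(t)=e^{-i\omega_ut/t_u}\beta(t/t_u).$$

We claim that

$$|(P_n-\hat P)\psi_u|\ge L^{-2}N_u^{1/2}/n,\qquad u\in\mathcal U. \tag{4.17}$$

The variable $\operatorname{Re}\psi_u(T)$ is bounded. Its second moment is of order $N_u/n$, and its mean is $O(N_u/(nL))$ by integration by parts. The Berry–Esseen theorem gives

$$\mathbb P\{|(P_n-P_0)\psi_u|\le2L^{-2}N_u^{1/2}/n\}\le C(L^{-2}+N_u^{-1/2}).$$

The sum of these probabilities over $\mathcal U$ tends to zero. It remains to bound $(\hat P-P_0)\psi_u=\int\Phi\Psi$, where, with $\Delta=\hat q-q_0$,

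$$\Phi(x)=\Delta(x+\log t_u)e^{-x^2},\qquad\Psi(x)=\exp(-i\omega_ue^x)\beta(e^x)e^{x^2}.$$

We use Parseval's identity and split the frequencies at $|\xi|=\omega_u-\delta L/2$.

At the lower frequencies, $|\mathcal F\Phi|\le L^CN_u^{1/2}/n$ by (4.3). On the support of $\Psi$, the phase $\xi x-\omega_ue^x$ has derivative at most $-\delta L/2$, and all its derivatives are $O(L)$. Repeated integration by parts gives $\mathcal F\Psi(-\xi)=O(L^{-m})$ for every fixed $m$.

At the higher frequencies, move the integral defining $\mathcal F\Phi$ to the boundary of $\Omega$. Lemma 3(a) gives

$$|\mathcal F\Phi(\xi)|\le L^C(N_u/n)e^{-y|\xi|}.$$

If $u\le-4\delta L$, Lemma 3(b) improves $N_u$ to $N_u^{1/2}$, because the Gaussian factor makes the region outside its range negligible. In either case, the definition of $\omega_u$ gives

$$\int_{|\xi|>\omega_u-\delta L/2}|\mathcal F\Phi(\xi)|\,d\xi\le n^{-\delta/2}N_u^{1/2}/n.$$

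Since $|\mathcal F\Psi|\le C$, we obtain $|(\hat P-P_0)\psi_u|\le L^{-2}N_u^{1/2}/n$. This proves (4.17).

*Step 4: comparison of the two bounds.* Let $\lambda=Q\log L$, with $Q$ to be chosen, and put $w(r)=\beta(r)\hat f(t_ur)e^{\lambda r}$. Fourier inversion gives

$$(P_n-\hat P)\psi_u=\int\psi_u\hat f\,d\mu=\frac1{2\pi}\int\mathcal Fw(v)\,\mathcal M\Big(\frac{\lambda+i(\omega_u-v)}{t_u}\Big)dv. \tag{4.18}$$

By Cauchy's estimate and Lemma 1, each fixed derivative of $r\mapsto\hat f(t_ur)$ is bounded on $[1,1+\delta]$ by $C\hat f(t_u/2)\le CL^5N_u/(nt_u)$. Therefore, for every fixed $m$,

$$|\mathcal Fw(v)|\le C_mL^5\frac{N_u}{nt_u}e^{(1+\delta)\lambda}(1+|v|/\lambda)^{-m}.$$

With the exponent $C$ of (4.16), the function

$$H(\zeta)=\frac{\mathcal M(\zeta/t_u)}{L^C\zeta\,t_uN_u^{-1/2}}$$

is bounded by 1 on $\operatorname{Re}\zeta\ge1$. Insert these bounds into (4.18), split the integral at $|v|=\sqrt L$, and use (4.17). For fixed $m\ge10$, we obtain

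$$L^{-C_1}\le e^{(1+\delta)\lambda}\Big\{\max_{|v|\le\sqrt L}|H(\lambda+i(\omega_u-v))|+L^{-m/3}\Big\},$$

where $C_1$ does not depend on $Q$ or $m$. Choose $Q=(C_1+1)/\delta$, and then $m$ large. It follows that some $|v|\le\sqrt L$ satisfies

$$\log|H(\lambda+i(\omega_u-v))|\ge-(1+2\delta)\lambda.$$

The support points in (4.15) give double zeros of $H$ at $\zeta_j=\omega_ue^{u-u_j}\ge\delta L^{6/7}$. Uniformly in $j$ and $u$, their terms in (4.13) equal

$$(1+o(1))\frac{4\lambda\zeta_j}{\zeta_j^2+\omega_u^2}=(1+o(1))\frac{2\lambda}{\omega_u}\operatorname{sech}(u_j-u).$$

This proves (4.15) and the theorem. □

PROOF OF COROLLARY 2. If $c>1$, Theorem 3 shows that the sieve contains the unrestricted MLE with probability tending to one. If $c<1$, fix $\varepsilon>0$ and apply Lemma 9 with $n'=\lceil n^{\sqrt c+\varepsilon}\rceil$ in place of $n$. Since $D_{n'}/D_n\to(\sqrt c+\varepsilon)^2>c$, no member of the sieve belongs to the corresponding set $\mathcal N$ when $n$ is large. Hence $h^2(f,f_0)>1/n'$ throughout the sieve. □
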